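\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent{\bf #1.} }{\hfill$\Box$\par\medskip}

\begin{document}

\title{\bf Efficient nonparametric instrumental regression with right censored durations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the nonparametric model $T=\varphi(Z,U)$, where the duration $T$ is right censored, $Z$ is an endogenous treatment with $L$ values, and $U$ is independent of an instrument with $K$ values. Beyhum, Florens and Van Keilegom proved that a minimum distance estimator, computed one quantile at a time, is asymptotically normal. For random censoring with a fixed end of follow-up, we derive the semiparametric efficiency bound for $\varphi$ and construct an estimator that attains it as a process. When $K>L$, the earlier estimator is in general inefficient whatever its weighting matrix, and the ratio of its variance to ours can be arbitrarily large. Our limit theorem rests on a rank condition at the true parameter and Lipschitz selection probabilities, and it yields uniform confidence bands. We also show where point identification stops, and we replace the known outer set beyond that point by the sharp identified set.
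\end{abstract}

\section{Introduction}

This paper asks how precisely one can estimate the effect of an endogenous treatment on a right censored duration. We work in the model of Beyhum, Florens and Van Keilegom (2022), hereafter BFV. The duration is $T=\varphi(Z,U)$, the treatment $Z$ takes $L$ values, and the error $U$ is independent of an instrument $W$ with $K$ values. For each $u$, the $L$ numbers $\varphi(z,u)$ are counterfactual quantiles, and they solve $K$ equations involving survival functions. BFV estimate these functions by smoothed Kaplan--Meier curves and minimize a weighted distance. Their main limit result, Theorem 4.2, states that the estimator converges at rate $\sqrt n$ to a Gaussian process. It assumes a well separated root, together with conditions on the smoothed curves and their derivatives.

The criterion of BFV separates over $u$, so each quantile is estimated from its own $K$ equations. When $K>L$, however, $K-L$ restrictions are left over at every other quantile, and their sampling errors help to predict the error at the quantile of interest. We subtract the best such prediction. The resulting estimator converges weakly to a Gaussian process (Theorem \ref{th:AN}), and no regular estimator has a more concentrated limit (Theorem \ref{th:eff}). For every weighting matrix, the limit in BFV equals ours plus independent noise, and we characterize when this noise vanishes (Theorem \ref{th:comp}). It is already present in a probit selection model with three instrument values, and it can account for an arbitrarily large share of the variance. Our limit theorem requires neither smoothing of the Kaplan--Meier curves nor uniqueness of the root at each $u$. On the scale of the cumulative hazard, it does not even require $T$ to have a density.

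These results concern the quantiles that lie below the end of follow-up under every treatment. Under a positivity condition, no higher quantile is point identified. BFV give an outer set for the higher quantiles and note that it is not sharp. We obtain the sharp set for all $K$ and $L$, with explicit pointwise bounds when $L=2$.

The model is a censored version of that of Chernozhukov and Hansen (2005). Later work has carried the approach of BFV to competing risks (Beyhum, Florens and Van Keilegom, 2021), dynamic treatments (Beyhum, Centorrino, Florens and Van Keilegom, 2022) and linear quantile models (Beyhum, Tedesco and Van Keilegom, 2022). Without censoring, Feng (2024) showed that a rank condition at the true parameter gives global identification among monotone functions, and he proposed a sieve estimator. Our preliminary estimator builds on his idea, and Lemma \ref{lem:stab} is a quantitative version of his uniqueness lemma. Feng, Zhu and Chen (2026) obtain Gaussian limits for quantile treatment effects under a different, linear, moment restriction.

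As for efficiency, the optimal instruments of Chernozhukov and Hansen (2006) and the bound of Chen, Pouzo and Powell (2019) refer to the restriction at one quantile level. Chen, Lin, Wang and Ying (2017) pool levels in exogenous linear quantile regression, and Poirier (2017) treats finite-dimensional parameters under independence restrictions. To our knowledge, the bound implied by full independence has not been derived for the present model. The difficulty is that a continuum of equations is matched by a continuum of unknowns, part of which is hidden by censoring. We borrow two general devices. One is to regress an estimator on overidentifying restrictions (Brown and Newey, 1998; Chen and Santos, 2018). The other is to regularize the covariance operator of a continuum of moments (Carrasco and Florens, 2000). Our sharp set is in the spirit of the general characterizations of Chesher and Rosen (2017) and Chesher, Kim and Rosen (2023), and its closed form uses the density envelope of Kitagawa (2021).

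Section 2 sets out the model and Section 3 deals with identification. The estimator and the main theorems are in Section 4. Section 5 measures the gain in two examples, and Section 6 concludes. The longer proofs are in Appendices A and B.

\section{The model}\label{sec:model}

The treatment $Z$ has support $\{z_1,\dots,z_L\}$ and the instrument $W$ has support $\{w_1,\dots,w_K\}$. We assume that
\begin{equation}\label{eq:model}
T=\varphi_\ell(U)\ \text{ on }\{Z=z_\ell\},\qquad U\sim\mathrm{Exp}(1),\qquad U\text{ is independent of }W .
\end{equation}
Here $\varphi=(\varphi_\ell)_{\ell=1}^L$ belongs to the class $\mathcal F$ of $L$-tuples of continuous, strictly increasing functions on $\R_+$ that vanish at $0$. Thus $\varphi_\ell(u)$ is the quantile of order $1-e^{-u}$ of the potential duration under $z_\ell$, and $H_\ell=\varphi_\ell^{-1}$ is its cumulative hazard. The censoring time $C\ge0$ is independent of $T$ given $(Z,W)$. One observation is $O=(Y,\delta,Z,W)$, with $Y=T\wedge C$ and $\delta=I(T\le C)$.

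Let $\pi_k=\P(W=w_k)$ and $p_{k\ell}=\P(Z=z_\ell|W=w_k)$. The cell $(k,\ell)$ is \emph{active} if $p_{k\ell}>0$. Terms attached to other cells are zero by convention. Throughout, follow-up has a fixed end:
\begin{itemize}
\item[\bf(F)] For a known $c_0\in(0,\infty)$, we have $C\le c_0$, and $\P(Y=c_0|Z=z_\ell,W=w_k)>0$ in every active cell.
\end{itemize}
Before $c_0$, the law of $C$ is unrestricted and may depend on $(Z,W)$. In the application of BFV, $c_0$ is 26 weeks. If (F) fails, it can be enforced by censoring the data artificially at any date at which all active cells remain at risk. This does not change the Kaplan--Meier curves before that date. Our statements on sharpness and optimality then refer to the artificially censored data.

Put $u_\ell=H_\ell(c_0)$, which is finite by (F), and $u_0=\min_{1\le \ell\le L} u_\ell$. Define
\[
S_{k\ell}(t)=\P(T>t,Z=z_\ell|W=w_k),\qquad G_{k\ell}(u)=\P(Z=z_\ell|U=u,W=w_k),
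\]
and the $K\times L$ matrix $J(u)=e^{-u}G(u)$. For $x\in\R_+^L$, let $\Phi(x)=(\sum_\ell s_{k\ell}(x_\ell))_{k=1}^K$, where
\[
s_{k\ell}(u)=S_{k\ell}(\varphi_\ell(u))=\int_u^\infty J_{k\ell}(v)\,dv .
\]
With $\one$ a vector of ones, \eqref{eq:model} gives $\Phi(u\one)=e^{-u}\one$. This is the system used by BFV:
\begin{equation}\label{eq:sys}
\sum_{\ell=1}^L S_{k\ell}(\varphi_\ell(u))=e^{-u},\qquad k=1,\dots,K.
\end{equation}
We write $|\cdot|$ for the Euclidean norm. A subscript $+$ denotes summation over the index that it replaces. We shall use the following conditions.
\begin{itemize}
\item[\bf(L)] $G(u)$ has rank $L$ for every $u\in\R_+$.
\item[\bf(R)] $G$ is Lipschitz on compact subsets of $\R_+$.
\item[\bf(P)] $G_{k\ell}>0$ on $\R_+$ in every active cell. Moreover, there is a treatment $\ell^*$ with $u_{\ell^*}=u_0$ whose $K$ cells are all active.
\end{itemize}
Condition (L) is the assumption under which BFV prove local identification. Condition (P) is used only for impossibility results. It holds when all selection probabilities are positive. It also allows one-sided noncompliance, provided that the untreated quantile is the first to reach $c_0$.

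\section{Identification}

The law of $O$ determines the functions $S_{k\ell}$ on $[0,c_0]$. Conversely, these restrictions, the law of $W$ and the conditional law of $C$ determine the law of $O$. The identified set $\Theta$ therefore consists of those $\theta\in\mathcal F$ for which some structure \eqref{eq:model}, with $\theta$ in place of $\varphi$, reproduces every $S_{k\ell}$ on $[0,c_0]$.

\subsection{Exact identification}

Under (L), the system \eqref{eq:sys} is not guaranteed to have a single root at a given $u$. Nevertheless, a monotone path of approximate roots cannot leave the true one.

\begin{Lemma}\label{lem:stab}
Under (F), (L) and (R), there are $\eps_0,\kappa_0>0$ with the following property. Let $x:[0,v]\to\prod_\ell[0,u_\ell]$ be nondecreasing in each coordinate, with $x_\ell(v)=u_\ell$ for some $\ell$. If $\sup_{u\le v}|\Phi(x(u))-e^{-u}\one|\le\eps\le\eps_0$, then
\[
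|v-u_0|+\sup_{u\le v}|x(u)-u\one|\le\kappa_0\eps .
\]
\end{Lemma}

\begin{pf}
The map $\Phi$ is continuously differentiable, with derivative $-J(u)$ at $u\one$. By (L) and compactness, there are $r,\kappa_1>0$ such that
\begin{equation}\label{eq:loc}
|x-u\one|\le\kappa_1|\Phi(x)-e^{-u}\one|\quad\text{whenever }u\le u_0+1,\ |x-u\one|\le r.
\end{equation}
Also, $J_{+\ell}$ is bounded away from zero on $[0,u_\ell]$. Summing the coordinates of $\Phi$ and using the monotonicity of the path, we find a constant $\kappa_2$ such that
\[
|x(0)|\le\kappa_2\eps,\qquad |x(u')-x(u)|\le\kappa_2(\eps+u'-u)\quad(u\le u').
\]
Choose $\eps_0<1/\kappa_1$ and $\eta>0$ with $(\kappa_1+\kappa_2)\eps_0+(\kappa_2+\sqrt L)\eta\le r$. By \eqref{eq:loc}, the bound $|x(u)-u\one|\le\kappa_1\eps$ holds at $u=0$. If it holds at $u$, then $|x(u')-u'\one|\le r$ for $u\le u'\le u+\eta$, so \eqref{eq:loc} gives it at $u'$. By induction it holds on $[0,v\wedge(u_0+1)]$. One coordinate of the path never exceeds $u_0$, so $v\le u_0+\kappa_1\eps$. One coordinate of $x(v)$ is at least $u_0$, so $v\ge u_0-\kappa_1\eps$.
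\end{pf}

The first part of the next theorem adapts the result of Feng (2024) to censoring. The second part shows that its range cannot be extended.

\begin{Theorem}\label{th:id}
Under (F), (L) and (R), every $\theta\in\Theta$ equals $\varphi$ on $[0,u_0]$. If (P) also holds, then for every $\ell$ and every $u>u_0$ there is $\theta\in\Theta$ with $\theta_\ell(u)\ne\varphi_\ell(u)$.
\end{Theorem}

\begin{pf}
Any $\theta\in\Theta$ solves \eqref{eq:sys} up to the first time $v$ at which one of its coordinates reaches $c_0$, and $v<\infty$ by (F). Apply Lemma \ref{lem:stab} to $x_\ell=H_\ell\circ\theta_\ell$ with $\eps=0$.

If $u>u_\ell$, we may alter $\varphi_\ell$ near $u$ without affecting the data. Suppose that $u_0<u\le u_\ell$, so that $\ell\ne\ell^*$. Take a smooth $h$ with compact support in $(u_0,\infty)$ and $h(u)\neq0$. Replace $\varphi_\ell(x)$ by $\varphi_\ell(x+\eps h(x))$. Replace $J_{k\ell}(x)$ by $J_{k\ell}(x+\eps h(x))(1+\eps h'(x))$, and subtract the change from $J_{k\ell^*}(x)$. By (P), the new densities are nonnegative for small $\eps$, and their row sums are still $e^{-x}$. The functions $S_{k\ell}$ are unchanged, and the functions $S_{k\ell^*}$ change only beyond $c_0$.
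\end{pf}

\subsection{Partial identification}

For $\theta\in\mathcal F$, let
\[
R_k(u)=\sum_{\ell=1}^L S_{k\ell}(\theta_\ell(u)\wedge c_0)-e^{-u}.
\]
Beyond $u_0$, the outer set of BFV requires $\max_\ell\theta_\ell(u)\ge c_0$ and $\min_kR_k(u)\ge0$. The full list of restrictions is as follows.

\begin{Theorem}\label{th:sharp}
Under (F), a function $\theta\in\mathcal F$ belongs to $\Theta$ if and only if, for every $k$, $R_k$ is nondecreasing and
\begin{equation}\label{eq:cap}
R_k(u)\le\sum_{\ell:\,\theta_\ell(u)>c_0}S_{k\ell}(c_0)\qquad\text{for all }u\in\R_+ .
\end{equation}
\end{Theorem}

\begin{pf}
In a structure with regression function $\theta$, we have $R_k(u)=\P(U\le u,T>c_0|W=w_k)$. This is nondecreasing, and the event is compatible with $Z=z_\ell$ only if $\theta_\ell(u)>c_0$. Both conditions are therefore necessary.

Conversely, assume both conditions. The function $R_k$ is continuous, with $R_k(0)=0$ and $R_k(\infty)\ge S_{k+}(c_0)$. By \eqref{eq:cap} this is an equality, and by (F) all the times $v_\ell=\theta_\ell^{-1}(c_0)$ are finite. Relabel the treatments so that $v_1\le\dots\le v_L$, and put
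\[
R_{k\ell}(u)=\min\Big[\max\Big\{R_k(u)-\sum_{m<\ell}S_{km}(c_0),\,0\Big\},\,S_{k\ell}(c_0)\Big].
\]
These functions are continuous and nondecreasing, and they sum to $R_k$. Moreover $R_{k\ell}(\infty)=S_{k\ell}(c_0)$, and $R_{k\ell}(v_\ell)=0$ by \eqref{eq:cap}. Define a law of $(U,Z)$ given $W$ by
\[
\P(U\le u,Z=z_\ell|W=w_k)=p_{k\ell}-S_{k\ell}(\theta_\ell(u)\wedge c_0)+R_{k\ell}(u).
\]
The sum over $\ell$ is $1-e^{-u}$, so $U$ is unit exponential and independent of $W$. Cell $(k,\ell)$ has mass $p_{k\ell}$. Since $R_{k\ell}$ vanishes on $[0,v_\ell]$, the duration $\theta_\ell(U)$ reproduces $S_{k\ell}$ on $[0,c_0]$.
\end{pf}

\subsection{A special case}

Let $L=2$, with labels such that $u_1\le u_2$. Put $t_0=\varphi_2(u_0)$ and $\bar s=\max_kS_{k2}(c_0)$. Let $\mu$ be the smallest measure on $[0,c_0]$ that is at least as large as each of the measures $-dS_{k2}$. If these have densities, the density of $\mu$ is their pointwise maximum. All these objects are identified.

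\begin{Corollary}
Assume (F), (L) and (R). For $u>u_0$, the identified set of $(\varphi_1(u),\varphi_2(u))$ is $(c_0,\infty)\times\Theta_u$. Here $\Theta_u$ consists of the points $t\in(t_0,c_0]$ such that
\begin{equation}\label{eq:two}
\bar s+\mu(t,c_0]\le e^{-u}\le e^{-u_0}-\mu(t_0,t],
\end{equation}
together with all $t>c_0$ if $e^{-u}<e^{-u_0}-\mu(t_0,c_0]$.
\end{Corollary}

\begin{pf}
By Theorem \ref{th:id} we may restrict attention to functions $\theta$ that equal $\varphi$ on $[0,u_0]$ and whose second coordinate exceeds $c_0$ eventually. Write $\bar F(t)=\exp\{-\theta_2^{-1}(t)\}$. At the point $\theta_2^{-1}(t)$, for $t\in(t_0,c_0]$, the function $R_k$ equals $S_{k1}(c_0)+S_{k2}(t)-\bar F(t)$. Hence the conditions of Theorem \ref{th:sharp} reduce to
\[
-d\bar F\ge\mu\ \text{ on }(t_0,c_0],\qquad \bar F(c_0)\ge\bar s,
\]
and they leave $\theta$ free above $c_0$. As $\bar F(t_0)=e^{-u_0}$, the stated restrictions are necessary.

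Given $t$ satisfying \eqref{eq:two}, let $-d\bar F$ be $\mu$ plus the multiple of Lebesgue measure on $(t_0,t]$ that makes $\bar F(t)=e^{-u}$. Then $\bar F(c_0)\ge\bar s$. For $t>c_0$, take $-d\bar F=\mu$ on $(t_0,c_0]$. Then $\bar F(c_0)\ge\bar s$ because $\varphi\in\Theta$, and $\bar F(c_0)>e^{-u}$ allows us to continue $\theta_2$ so that $\theta_2(u)=t$. In both cases $\bar F$ is continuous and strictly decreasing, since $\mu$ has no atoms and, by (L), charges every interval.
\end{pf}

In this range, the outer set of BFV imposes $e^{-u}\le e^{-u_0}-\max_k\{S_{k2}(t_0)-S_{k2}(t)\}$. The sharp set moves the maximum inside the integral and adds a lower bound on $t$.

\section{Estimation}

\subsection{Estimation procedure}

We observe $n$ independent copies of $O$ and estimate $\varphi$ on $[0,\bar U]$, for any fixed $\bar U\in(0,u_0)$. Let $\wh\pi_k$ and $\wh p_{k\ell}$ be sample frequencies. Let $\wh\nu_{k\ell}$ and $\wh y_{k\ell}$ be the empirical versions of
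\[
\nu_{k\ell}(t)=\P(Y\le t,\delta=1,Z=z_\ell,W=w_k),\qquad y_{k\ell}(t)=\P(Y\ge t,Z=z_\ell,W=w_k).
\]
We use the unsmoothed Kaplan--Meier estimator and its variance function,
\[
\wh S_{k\ell}(t)=\wh p_{k\ell}\prod_{s\le t}\Big(1-\frac{d\wh\nu_{k\ell}(s)}{\wh y_{k\ell}(s)}\Big),\qquad
\wh\sigma_{k\ell}(t)=\int_0^t\frac{d\wh\nu_{k\ell}}{\wh y_{k\ell}^{\,2}},
\]
and we put $\sigma_{k\ell}(t)=\int_0^td\nu_{k\ell}/y_{k\ell}^2$. The estimator has three steps. It may be defined arbitrarily on events whose probability tends to zero.

\medskip\noindent\emph{Step 1: a monotone pilot.} Let $(\wt u,\wt\varphi)$ minimize, up to $n^{-1/2}$, the criterion
\[
\sup_{u\le v}\Big|\Big(\sum_\ell\wh S_{k\ell}(\theta_\ell(u))-e^{-u}\Big)_{k=1}^K\Big|
\]
over $v\ge0$ and nondecreasing $\theta:[0,v]\to[0,c_0]^L$ with $\max_\ell\theta_\ell(v)=c_0$. For $u\le\wt u$, write $\wh s_{k\ell}(u)=\wh S_{k\ell}(\wt\varphi_\ell(u))$, and define the residual $\wh\rho_k(u)=\wh s_{k+}(u)-e^{-u}$.

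\medskip\noindent\emph{Step 2: removal of the predictable error.} With $b_n=n^{-1/4}$ and $u'=u\wedge(\wt u-b_n)$, put
\[
\wh J_{k\ell}(u)=\frac{\wh s_{k\ell}(u')-\wh s_{k\ell}(u'+b_n)}{b_n},\qquad \wh Q(u)=I_K-\wh J(u)\wh J(u)^\dagger,
\]
where $\dagger$ denotes the Moore--Penrose inverse. Let $\wh\Omega(u,v)$ be the diagonal matrix with entries
\[
\wh\Omega_k(u,v)=\sum_\ell\wh s_{k\ell}(u)\wh s_{k\ell}(v)\Big\{\frac1{\wh\pi_k\wh p_{k\ell}}+\wh\sigma_{k\ell}(\wt\varphi_\ell(u\wedge v))\Big\}-\frac{\wh s_{k+}(u)\wh s_{k+}(v)}{\wh\pi_k}.
\]
On $L^2([0,\wt u];\R^K)$, let $\wh\Omega$ act as an integral operator and $\wh Q$ by multiplication. The operator $\wh\Omega$ is positive semidefinite, being the conditional covariance of the process \eqref{eq:sim} below. For a ridge parameter $\alpha_n>0$, define
\begin{equation}\label{eq:T}
(\wh{\mathcal T}f)(u)=\wh J(u)^\dagger\Big\{f-\wh\Omega\wh Q\big(\wh Q\wh\Omega\wh Q+\alpha_n\big)^{-1}\wh Qf\Big\}(u),\qquad \wh\Delta=\wh{\mathcal T}\wh\rho .
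\end{equation}
To first order, $\wh Q\wh\rho$ does not depend on the error of the pilot. The subtracted term predicts the sampling error of the equations at $u$ from the whole path of $\wh Q\wh\rho$.

\medskip\noindent\emph{Step 3: return to the time scale.} The correction $\wh\Delta$ is measured in units of cumulative hazard. Our estimator is
\begin{equation}\label{eq:est}
\wh\varphi_\ell(u)=\inf\big\{t\in[0,c_0]:\ \wh S_{+\ell}(t)\le\wh s_{+\ell}(u)-\wh J_{+\ell}(u)\wh\Delta_\ell(u)\big\},
\end{equation}
with $\inf\emptyset=c_0$. Writing $r_n=n^{-1/4}(\log n)^{1/2}$, we require:
\begin{itemize}
\item[\bf(T)] The deterministic sequence $\alpha_n$ satisfies $\alpha_n\to0$ and $r_n/\alpha_n^2\to0$.
\end{itemize}
For instance, $\alpha_n=n^{-1/9}$ is admissible.

\subsection{Consistency}

Let $\wt x(u)=(H_\ell(\wt\varphi_\ell(u)))_{\ell=1}^L$. The pilot recovers both $\varphi$ and the end of the identified range.

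\begin{Theorem}\label{th:rate}
Under (F), (L) and (R),
\[
|\wt u-u_0|+\sup_{u\le\wt u}|\wt x(u)-u\one|+\sup_{u\le\wt u}|\wh\rho(u)|=O_P(n^{-1/2}).
\]
\end{Theorem}

All the theorems of this section are proved in Appendix A.

\subsection{Asymptotic normality}

Let $\xi=(\xi_1,\dots,\xi_K)^\top$ be a continuous centered Gaussian process on $[0,u_0]$, whose covariance $\Omega(u,v)$ is diagonal with entries
\begin{equation}\label{eq:Om}
\Omega_k(u,v)=\sum_\ell s_{k\ell}(u)s_{k\ell}(v)\Big\{\frac1{\pi_kp_{k\ell}}+\sigma_{k\ell}(\varphi_\ell(u\wedge v))\Big\}-\frac{e^{-u-v}}{\pi_k}.
\end{equation}
It is the limit of the normalized sampling error in \eqref{eq:sys}. With $Q=I_K-JJ^\dagger$, let $X$ be the continuous version of
\begin{equation}\label{eq:X}
X(u)=J(u)^\dagger\Big\{\xi(u)-\E\big[\xi(u)\,\big|\,Q(v)\xi(v),\ 0\le v\le u_0\big]\Big\}.
\end{equation}
We write $\varphi'X$ for the coordinatewise product and $\rightsquigarrow$ for weak convergence in the supremum norm.

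\begin{Theorem}\label{th:AN}
Under (F), (L), (R) and (T),
\[
\sqrt n\,\big(H_\ell(\wh\varphi_\ell(u))-u\big)_{\ell=1}^L\rightsquigarrow X(u)\qquad\text{on }[0,\bar U].
\]
If $\varphi$ is continuously differentiable on a neighborhood in $\R_+$ of a compact interval $\mathcal I\subset[0,\bar U]$, then $\sqrt n(\wh\varphi-\varphi)\rightsquigarrow\varphi'X$ on $\mathcal I$.
\end{Theorem}

The first statement includes $u=0$ and allows any $\varphi\in\mathcal F$. For example, it covers Weibull durations of any shape, whose densities may vanish or diverge at the origin.

\subsection{Optimality}

Let $\mathcal M$ be the set of laws of $O$ generated under (F), (L) and (R) by a continuously differentiable regression function, with the same $c_0$ and the same active cells as the true law. A \emph{path} is a family $P_\eps$ through the true law $P_0$ that is differentiable in quadratic mean at $\eps=0$. Write $\varphi^\eps$ for its regression function. An estimator $\check\varphi$ is \emph{regular} if $\sqrt n(\check\varphi-\varphi^{1/\sqrt n})$ has the same tight limit on $[0,\bar U]$, under sampling from $P_{1/\sqrt n}$, for all paths in $\mathcal M$.

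\begin{Theorem}\label{th:eff}
Assume (F), (L), (R), (P) and (T), and let $\varphi$ be continuously differentiable. Then $\wh\varphi$ is regular. The limit of every regular estimator is distributed as $\varphi'X+\Xi$, for some process $\Xi$ independent of $X$. Hence the covariance of $\varphi'X$ is the semiparametric efficiency bound, and $\wh\varphi$ attains it.
\end{Theorem}

The same conclusion follows for the quantile treatment effects $\varphi_\ell-\varphi_m$.

We now compare this with Theorem 4.2 of BFV. Their Jacobian is $-J\,\mathrm{diag}(\varphi')^{-1}$. With Kaplan--Meier curves and a positive definite weighting matrix $V(u)$, their limit is therefore $\varphi'X_V$, where
\[
X_V(u)=\{J(u)^\top V(u)J(u)\}^{-1}J(u)^\top V(u)\,\xi(u).
\]

\begin{Theorem}\label{th:comp}
Assume (F), (L) and (R). For every $V$, the process $X_V-X$ is independent of $X$. For $u\in(0,u_0)$, there is a matrix $V(u)$ with $\mathrm{Var}\,X_V(u)=\mathrm{Var}\,X(u)$ if and only if
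\begin{equation}\label{eq:crit}
Q(v)\,\Omega(v,u)\,\Omega(u,u)^{-1}G(u)=0\qquad\text{for all }v\in[0,u_0].
\end{equation}
This holds when $K=L$. When $C=c_0$ almost surely, it holds if and only if the column space of $G$ is constant on $[0,u_0]$.
\end{Theorem}

\subsection{Inference}

The law of $X$ can be simulated without recomputing the pilot. Draw independent standard normal variables $N_{k\ell}$ and standard Brownian motions $B_{k\ell}$, independently of the data. Put
\begin{equation}\label{eq:sim}
\begin{aligned}
\xi^*_k(u)&=\sum_\ell\wh s_{k\ell}(u)\Big\{\wh\zeta_{k\ell}+B_{k\ell}\big(\wh\sigma_{k\ell}(\wt\varphi_\ell(u))\big)\Big\},\\
\wh\zeta_{k\ell}&=\wh\pi_k^{-1/2}\Big(\wh p_{k\ell}^{\,-1/2}N_{k\ell}-\sum_m\wh p_{km}^{\,1/2}N_{km}\Big),
\end{aligned}
\end{equation}
and $X^*=\wh{\mathcal T}\xi^*$. For $\gamma\in(0,1)$, let $\wh d$ be the conditional $(1-\gamma)$-quantile of $n^{-1/2}\max_\ell\sup_{u\le\bar U}|X^*_\ell(u)|$ given the data.

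\begin{Theorem}\label{th:band}
Under (F), (L), (R) and (T), the conditional law of $X^*$ on $[0,\bar U]$ converges weakly in probability to the law of $X$. Moreover,
\[
\liminf_{n\to\infty}\ \P\Big(\wh\varphi_\ell(u-\wh d\,)\le\varphi_\ell(u)\le\wh\varphi_\ell(u+\wh d\,)\ \text{ for all $\ell$ and all }u\in[\wh d,\bar U-\wh d\,]\Big)\ge1-\gamma .
\]
\end{Theorem}

\section{Illustrations}

In this section $L=2$ and $C=c_0$. Then $y_{k\ell}=\pi_kS_{k\ell}$ on $[0,c_0]$, and \eqref{eq:Om} becomes
\begin{equation}\label{eq:BB}
\Omega_k(u,v)=(e^{-(u\vee v)}-e^{-u-v})/\pi_k .
\end{equation}
So $\sqrt{\pi_k}\,\xi_k$ is a Brownian bridge in the quantile level $\tau=1-e^{-u}$.

The bound has a variational form. Let $\mathcal G$ be the closed linear span in $L^2$ of the variables $\xi_k(v)$, and let $\mathcal R\subset\mathcal G$ be that of the coordinates of $Q(v)\xi(v)$, $v\le u_0$. For $\lambda\in\R^L$, the variance of $\lambda^\top X(u)$ is the supremum of $(\lambda^\top J(u)^\dagger\E[\xi(u)g])^2$ over $g\in\mathcal G$ with $g\perp\mathcal R$ and $\E g^2\le1$. The map $g\mapsto m=\E[\xi(\cdot)g]$ is an isometry onto the reproducing kernel Hilbert space of $\xi$, and $g\perp\mathcal R$ means that $m=Jh$ for some $h$. Inserting the norm associated with a Brownian bridge gives
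\begin{equation}\label{eq:var}
\mathrm{Var}\,\lambda^\top X(u)=\sup\Big\{(\lambda^\top h(u))^2:\ \sum_k\pi_k\Big[\int_0^{u_0}e^vm_k'(v)^2dv+e^{u_0}m_k(u_0)^2\Big]\le1\Big\},
\end{equation}
where $m=Jh$ and $h$ ranges over absolutely continuous functions with $h(0)=0$.

\subsection{Probit selection}

Suppose that, given $W=w_k$, treatment $z_2$ is taken when $\gamma_k+\beta U+N\ge0$, where $N$ is an independent standard normal variable. Let $K\ge3$ and $\beta\ne0$, and let the $\gamma_k$ be distinct. Conditions (L), (R) and (P) hold.

If the column space of $G$ were constant on $[0,u_0]$, some $\lambda\ne0$ would satisfy $\sum_k\lambda_kG_{k2}=0$ there. Differentiation would give $\sum_k\lambda_ke^{-\gamma_k^2/2}e^{-\beta\gamma_ku}=0$ on an interval, which is impossible because distinct exponentials are linearly independent. By Theorem \ref{th:comp}, the estimator of BFV is inefficient at every $u\in(0,u_0)$, for every weighting matrix.

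\subsection{An unbounded gain}

Let $K=4$, $\pi_k=1/4$ and $\varphi_1(u)=\varphi_2(u)=u$. Take an orthonormal basis $e_1,e_2,e_3$ of $\one^\perp$ and a number $\omega>0$, and define
\[
a(\tau)=\{e_1+\cos(\sqrt2\,\omega\tau)e_2+\sin(\sqrt2\,\omega\tau)e_3\}/\sqrt2 .
\]
Then $|a|=1$, $|a'|=\omega$, and the vectors $\one,a,a'$ are orthogonal. Let the two columns of $G(u)$ be $\one/2-a(\tau)/4$ and $\one/2+a(\tau)/4$, with $\tau=1-e^{-u}$. The selection probabilities are smooth and lie in $[1/4,3/4]$, and the singular values of $G$ do not depend on $\omega$. Since $e_1^\top\Phi(x)=(e^{-x_2}-e^{-x_1})/(4\sqrt2)$, the system \eqref{eq:sys} has a unique root at every $u$.

Consider the quantile treatment effect at $u\in(0,u_0)$. For any $h$ we have $h_2-h_1=4e^ua^\top Jh$. As $\Omega(u,u)=4\tau(1-\tau)I_4$, the best weighting matrix is the identity, and the best asymptotic variance in BFV is
\[
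\mathrm{Var}\{4e^ua(\tau)^\top\xi(u)\}=64e^{2u}\tau(1-\tau).
\]
In \eqref{eq:var}, write $m=\eta_0\one+\eta a$ as a function of $\tau$. Then $|dm/d\tau|^2\ge\eta'^2+\omega^2\eta^2$, and the constraint gives
\[
\eta(\tau)^2=2\int_0^\tau\eta\eta'\le\frac1\omega\int_0^\tau(\eta'^2+\omega^2\eta^2)\le\frac4\omega .
\]
Our asymptotic variance is thus at most $64e^{2u}/\omega$. The variance in BFV exceeds it by a factor of at least $\omega\tau(1-\tau)$, and $\omega$ is arbitrary.

\section{Conclusion and future research}

When the instrument has more values than the treatment, the equations at one quantile carry information about the others. We have given an estimator that uses all of this information, and we have described exactly what remains identified after the first counterfactual quantile reaches the end of follow-up.

Three questions are left open. When (F) is enforced by artificial censoring, our estimator still has a limit at least as concentrated as that of BFV, but we have not derived the bound for the original data. Our results are asymptotic at a fixed law, so they do not say how to choose $\alpha_n$ in a given sample, or how large $n$ must be for the gain to appear. Finally, inference on the sharp set involves the envelope $\mu$, which is not a smooth functional of the data in general.

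\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Beyhum, J., Centorrino, S., Florens, J.-P. and Van Keilegom, I. (2022). Instrumental variable estimation of dynamic treatment effects on a duration outcome. arXiv:2201.10826.

Beyhum, J., Florens, J.-P. and Van Keilegom, I. (2021). A nonparametric instrumental approach to endogeneity in competing risks models. arXiv:2105.00946.

Beyhum, J., Florens, J.-P. and Van Keilegom, I. (2022). Nonparametric instrumental regression with right censored duration outcomes. \emph{Journal of Business \& Economic Statistics} 40, 1034--1045. Numbering refers to arXiv:2011.10423.

Beyhum, J., Tedesco, L. and Van Keilegom, I. (2022). Instrumental variable quantile regression under random right censoring. arXiv:2209.01429.

Brown, B. W. and Newey, W. K. (1998). Efficient semiparametric estimation of expectations. \emph{Econometrica} 66, 453--464.

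Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 797--834.

Chen, K., Lin, Y., Wang, Z. and Ying, Z. (2017). Nearly semiparametric efficient estimation of quantile regression. arXiv:1705.09599.

Chen, X., Pouzo, D. and Powell, J. L. (2019). Penalized sieve GEL for weighted average derivatives of nonparametric quantile IV regressions. arXiv:1902.10100.

Chen, X. and Santos, A. (2018). Overidentification in regular models. \emph{Econometrica} 86, 1771--1817.

Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. \emph{Econometrica} 73, 245--261.

Chernozhukov, V. and Hansen, C. (2006). Instrumental quantile regression inference for structural and treatment effect models. \emph{Journal of Econometrics} 132, 491--525.

Chesher, A., Kim, D. and Rosen, A. M. (2023). IV methods for Tobit models. \emph{Journal of Econometrics} 235, 1700--1724.

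Chesher, A. and Rosen, A. M. (2017). Generalized instrumental variable models. \emph{Econometrica} 85, 959--989.

Davydov, Yu. A., Lifshits, M. A. and Smorodina, N. V. (1998). \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society.

Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. \emph{Annals of Statistics} 18, 38--62.

Feng, J. (2024). Matching points: supplementing instruments with covariates in triangular models. \emph{Journal of Econometrics} 238. arXiv:1904.01159.

Feng, X., Zhu, Z. and Chen, X. (2026). Doubly robust inference for the quantile treatment effect under unmeasured confounding. arXiv:2612.12478.

Kitagawa, T. (2021). The identification region of the potential outcome distributions under instrument independence. \emph{Journal of Econometrics} 225, 231--253.

Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's and the sample DF. I. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 32, 111--131.

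Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. \emph{Annals of Statistics} 16, 483--520.

Poirier, A. (2017). Efficient estimation in models with independence restrictions. \emph{Journal of Econometrics} 196, 1--22.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\endgroup

\appendix

\section{Appendix A: Proofs of the results of Section 4}

For an active cell $j=(k,\ell)$, let $\Lambda_j(t)=\int_0^td\nu_j/y_j$, so that $S_j=p_je^{-\Lambda_j}$ on $[0,c_0]$. Define the counting process martingale and the influence function
\begin{align*}
M_j(t)&=I(Z=z_\ell,W=w_k)\{I(Y\le t,\delta=1)-\Lambda_j(t\wedge Y)\},\\
\psi_j(t)&=S_j(t)\Big[\frac{I(W=w_k)\{I(Z=z_\ell)-p_j\}}{\pi_kp_j}-\int_0^t\frac{dM_j}{y_j}\Big].
\end{align*}
Put $\Psi_k(u)=\sum_\ell\psi_{k\ell}(\varphi_\ell(u))$, and let $\mathbb G_n$ be the empirical process. We work on the probability space of Lemma \ref{lem:KM} and take $\xi_k=\sum_\ell\xi_{k\ell}$. Both $\Psi$ and $\xi$ have covariance \eqref{eq:Om}, and $\sup_{u\le u_0}|\mathbb G_n\Psi(u)-\xi(u)|=o_P(1)$. The process $\xi$ depends on $n$, but its law does not.

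The spaces $\mathcal R\subset\mathcal G$ are defined as in Section 5, now for general censoring. With $\Pi$ the orthogonal projection on $\mathcal R$, we have $X=J^\dagger(\xi-\Pi\xi)$. The correspondence $\xi_k(u)\mapsto\Psi_k(u)$ extends to an isometry of $\mathcal G$ into $L^2(P_0)$. Let $\mathcal R_0$ and $\Psi^{\rm e}(u)$ be the images of $\mathcal R$ and $X(u)$.

By (F), the function
\[
\sigma_{k\ell}(\varphi_\ell(x))=\int_0^x\frac{J_{k\ell}(v)}{s_{k\ell}(v)\,y_{k\ell}(\varphi_\ell(v))}\,dv
\]
is Lipschitz on $[0,u_\ell]$. By \eqref{eq:rep}, $\E|\xi(u)-\xi(v)|^2$ is thus at most a constant times $|u-v|$. L\'evy's modulus of continuity also gives, for each fixed $\kappa$,
\begin{equation}\label{eq:mod}
\sup_{|x-x'|\le\kappa n^{-1/2}}|\xi_{k\ell}(x)-\xi_{k\ell}(x')|=O_P(r_n).
\end{equation}

\begin{pf}[Proof of Theorem \ref{th:rate}]
By Lemma \ref{lem:KM}, $\wh S-S=O_P(n^{-1/2})$ uniformly on $[0,c_0]$. The pair $(u_0,\varphi)$ is feasible in Step 1, so $\sup|\wh\rho|=O_P(n^{-1/2})$. Therefore $\sup_{u\le\wt u}|\Phi(\wt x(u))-e^{-u}\one|=O_P(n^{-1/2})$, and Lemma \ref{lem:stab} applies.
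\end{pf}

\begin{Lemma}\label{lem:op}
Assume (F), (L), (R) and (T). Let $f_n$ and $e_n$ be random functions on $[0,\wt u]$ with supremum norms $O_P(1)$. Suppose that $f_n=\xi-Je_n+O_P(r_n)$ uniformly on $[0,\wt u\wedge u_0]$, where $\xi$ is any continuous centered Gaussian process with covariance \eqref{eq:Om}. Then $\wh{\mathcal T}f_n=X-e_n+o_P(1)$ uniformly on $[0,\bar U]$, with $X$ computed from this $\xi$.
\end{Lemma}

\begin{pf}
We first replace the estimated operators by the true ones. Theorem \ref{th:rate}, Lemma \ref{lem:KM} and the Lipschitz continuity of $s_{k\ell}$ and $\sigma_{k\ell}\circ\varphi_\ell$ show that $\wh s-s$ and $\wh\Omega-\Omega$ are $O_P(n^{-1/2})$, uniformly where they are defined. By (R),
\[
\sup_{u\le\wt u}|\wh J(u)-J(u)|=O_P(b_n+n^{-1/2}/b_n)=O_P(n^{-1/4}).
\]
By (L), the same rate holds for $\wh J^\dagger$ and $\wh Q$. Since $QJ=0$, we get $\wh Qf_n=Q\xi+O_P(r_n)$ on $[0,\wt u\wedge u_0]$.

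Extend the estimated functions and kernels by zero beyond $\wt u$, and the true ones by zero beyond $u_0$. All are $O_P(1)$ uniformly. The two domains differ by an interval of length $O_P(n^{-1/2})$, which contributes $O_P(n^{-1/4})$ to $L^2$ norms. Hence, with HS the Hilbert--Schmidt norm,
\[
\|\wh Qf_n-Q\xi\|_{L^2}+\|\wh Q\wh\Omega\wh Q-Q\Omega Q\|_{\rm HS}+\sup_{u\le\bar U}\|\wh\Omega(u,\cdot)\wh Q-\Omega(u,\cdot)Q\|_{L^2}=O_P(r_n).
\]
The two regularized inverses have norm at most $1/\alpha_n$. By the resolvent identity, they differ by $O_P(r_n/\alpha_n^2)$. Therefore, uniformly on $[0,\bar U]$,
\begin{equation}\label{eq:repl}
\wh\Omega\wh Q(\wh Q\wh\Omega\wh Q+\alpha_n)^{-1}\wh Qf_n=\Omega Q(Q\Omega Q+\alpha_n)^{-1}Q\xi+O_P(r_n/\alpha_n^2).
\end{equation}

Next we let the ridge parameter vanish. Define $D:L^2([0,u_0];\R^K)\to\mathcal G$ by $Df=\int f^\top Q\xi$. Its adjoint is $D^*g=Q\,\E[\xi(\cdot)g]$, so $D^*D=Q\Omega Q$. By mean square continuity, the range of $D$ is dense in $\mathcal R$. The $k$th coordinate at $u$ of the main term in \eqref{eq:repl} is
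\[
D(D^*D+\alpha_n)^{-1}D^*\xi_k(u)=\Pi_n\xi_k(u),\qquad\Pi_n=DD^*(DD^*+\alpha_n)^{-1}.
\]
By the spectral theorem, $\Pi_n\to\Pi$ strongly and $\|\Pi-\Pi_n\|\le1$. So the centered Gaussian processes $(\Pi-\Pi_n)\xi_k(\cdot)$ tend to zero in $L^2$ at each point. The fourth moments of their increments are at most a constant times $|u-v|^2$, uniformly in $n$. By Kolmogorov's criterion they are tight in $C[0,u_0]$, and hence they tend to zero uniformly in probability.

It follows that $\wh{\mathcal T}f_n=\wh J^\dagger(\xi-Je_n-\Pi\xi)+o_P(1)=X-e_n+o_P(1)$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{th:AN}]
Let $e_n(u)=\sqrt n(\wt x(u)-u\one)$, which is $O_P(1)$ uniformly. Lemma \ref{lem:KM}, \eqref{eq:mod} and a Taylor expansion of $s_{k\ell}$ give, uniformly on $[0,\wt u\wedge u_0]$,
\[
\sqrt n\{\wh s_{k\ell}(u)-s_{k\ell}(u)\}=\xi_{k\ell}(u)-J_{k\ell}(u)e_{n\ell}(u)+O_P(r_n).
\]
Summing over $\ell$, we see that Lemma \ref{lem:op} applies to $f_n=\sqrt n\wh\rho$. Fix $\ell$ and put $x^\circ=\wt x_\ell+\wh\Delta_\ell$. Then, uniformly on $[0,\bar U]$,
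\begin{equation}\label{eq:x0}
x^\circ(u)=u+n^{-1/2}X_\ell(u)+o_P(n^{-1/2}).
\end{equation}

We turn to the inversion \eqref{eq:est}. For fixed $\kappa$, the same expansion gives
\[
\wh S_{+\ell}(\varphi_\ell(x))-\{\wh s_{+\ell}(u)-\wh J_{+\ell}(u)\wh\Delta_\ell(u)\}=-J_{+\ell}(u)\{x-x^\circ(u)\}+o_P(n^{-1/2}),
\]
uniformly over $u\le\bar U$ and $x\ge0$ with $|x-u|\le\kappa n^{-1/2}$. The left side is nonincreasing in $x$, and $J_{+\ell}$ is bounded away from zero. Fix $\eta>0$. With probability tending to one, for all $u\le\bar U$, the left side is negative at $(x^\circ\vee0)+\eta n^{-1/2}$. It is also positive at $x^\circ-\eta n^{-1/2}$ whenever this point is nonnegative. Hence $H_\ell(\wh\varphi_\ell)=(x^\circ\vee0)+o_P(n^{-1/2})$ uniformly.

The truncation at zero is negligible. Indeed, $x^\circ(u)<0$ is possible only for $u=O_P(n^{-1/2})$. For such $u$ we have $X_\ell(u)=o_P(1)$, because $X$ is continuous and $\Omega(0,0)=0$. By \eqref{eq:x0}, the negative part of $x^\circ$ is then $o_P(n^{-1/2})$. We conclude that
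\begin{equation}\label{eq:main}
\sup_{u\le\bar U}\big|\sqrt n\{H_\ell(\wh\varphi_\ell(u))-u\}-X_\ell(u)\big|=o_P(1).
\end{equation}
This is the first claim. The second follows from $\wh\varphi_\ell=\varphi_\ell(H_\ell(\wh\varphi_\ell))$ and the mean value theorem.
\end{pf}

The next lemma shows that $\Psi^{\rm e}$ is a gradient of the parameter. The lemma after it shows that $\Psi^{\rm e}$ lies in the tangent space.

\begin{Lemma}\label{lem:der}
Let $P_\eps$ be a path with score $g$, whose members satisfy (F), (L) and (R) with the same $c_0$ and the same active cells. Then, uniformly on $[0,\bar U]$,
\[
\big(H_\ell(\varphi^\eps_\ell(u))\big)_{\ell=1}^L=u\one+\eps\,\E[\Psi^{\rm e}(u)g]+o(\eps).
\]
\end{Lemma}

\begin{pf}
Differentiability in quadratic mean implies $dP_\eps=(1+\eps g)dP_0+o(\eps)$ in total variation. Expand $S_j=p_j\exp(-\int d\nu_j/y_j)$, using that $y_j$ is bounded away from zero. This gives $S_j^\eps(t)=S_j(t)+\eps\E[\psi_j(t)g]+o(\eps)$ uniformly on $[0,c_0]$, and the derivative is continuous in $t$.

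Put $x^\eps_\ell=H_\ell\circ\varphi^\eps_\ell$. The system \eqref{eq:sys} under $P_\eps$ yields, uniformly for $u\le u_0^\eps$,
\[
\Phi_k(x^\eps(u))-e^{-u}=-\eps\sum_\ell\E[\psi_{k\ell}(\varphi^\eps_\ell(u))g]+o(\eps).
\]
By Lemma \ref{lem:stab}, $u_0^\eps\to u_0$ and $x^\eps(u)-u\one=O(\eps)$ uniformly. A Taylor expansion now gives
\[
J(u)\{x^\eps(u)-u\one\}=\eps\,\E[\Psi(u)g]+o(\eps)
\]
uniformly on compact subsets of $[0,u_0)$. Multiplication by $Q(u)$ shows that $g\perp\mathcal R_0$. Multiplication by $J(u)^\dagger$ then proves the lemma, since the coordinates of $J^\dagger\Psi-\Psi^{\rm e}$ lie in $\mathcal R_0$.
\end{pf}

\begin{Lemma}\label{lem:tan}
Under the assumptions of Theorem \ref{th:eff}, there is a linear space of scores of paths in $\mathcal M$ whose closure contains every coordinate of every $\Psi^{\rm e}(u)$.
\end{Lemma}

\begin{pf}
\emph{Construction of paths.} Take functions $h_\ell,d_{k\ell}\in C_c^\infty(0,\infty)$, with $d_{k\ell}=0$ in inactive cells and $d_{k+}=0$. Define
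\[
\varphi_\ell^\eps(x+\eps h_\ell(x))=\varphi_\ell(x),\qquad J^\eps=J+\eps d,
\]
and keep the law of $W$ and the conditional law of $C$ fixed. By (P), this structure generates a law in $\mathcal M$ for small $\eps$. Given $W=w_k$, the subdensity of $H_\ell(T)$ on $\{Z=z_\ell\}$ is
\[
J^\eps_{k\ell}(x+\eps h_\ell(x))\,\{1+\eps h_\ell'(x)\}.
\]
It equals $J_{k\ell}(x)$ outside a fixed compact set. On that set it is bounded away from zero and uniformly Lipschitz in $\eps$, and it is differentiable at $\eps=0$ for almost every $x$. By dominated convergence, it is differentiable in quadratic mean, with score
\[
q_{h,d}=\frac{d_{k\ell}+(J_{k\ell}h_\ell)'}{J_{k\ell}}(U)\quad\text{in cell }(k,\ell).
\]
Differentiability in quadratic mean passes to any measurable function of the data, and the score is replaced by its conditional expectation (Le Cam and Yang, 1988). So the law of $O$ has score $\E[q_{h,d}|O]$.

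These scores form a linear space. Let $\mathcal H^1$ denote the absolutely continuous functions with square integrable derivative. By (R), (P) and smooth approximation, the closure of this space contains $\E[q_{h,d}|O]$ for all compactly supported $h\in\mathcal H^1$ and $d\in L^2$ with $h(0)=0$, $d_{k+}=0$, and $d=0$ in inactive cells. Note that $\E[q_{h,d}|W]=0$.

\emph{A latent version of the influence function.} Let $g$ be a coordinate of $\Psi^{\rm e}$ at a fixed point. Consider the variables of the form
\[
\gamma(Z,W)+\sum_j\int_0^{c_0}\beta_j\,dM_j,\qquad \E[\gamma|W]=0,\quad\beta_j\in L^2(\Lambda_j).
\]
Their squared norm is $\E\gamma^2+\sum_j\int\beta_j^2y_j\,d\Lambda_j$, so by (F) they form a closed space. This space contains each $\Psi_k(v)$, and hence $g$. As in Efron and Johnstone (1990), associate with $g$ the square integrable variable
\[
q=\gamma_j+\beta_j(T)I(T\le c_0)-\int_0^{T\wedge c_0}\beta_j\,d\Lambda_j\quad\text{in cell }j .
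\]
By the martingale property, the mean of $q$ in cell $j$ given $T>t$ is $\gamma_j-\int_0^t\beta_j\,d\Lambda_j$, for $t\le c_0$. With independent censoring, this gives $\E[q|O]=g$. It also gives $\E[q|W]=0$ and
\[
\E[q\,I(T>t,Z=z_\ell)|W=w_k]=S_j(t)\Big(\gamma_j-\int_0^t\beta_j\,d\Lambda_j\Big)=\E[\psi_j(t)g].
\]
Write $q=q_{k\ell}(U)$ in cell $(k,\ell)$. The function $q_{k\ell}$ equals a constant $\bar q_{k\ell}$ on $(u_\ell,\infty)$. For $u\le u_0$, the last display shows that
\[
m_k(u):=\sum_\ell\int_0^uq_{k\ell}J_{k\ell}=-\E[\Psi_k(u)g].
\]
Since $g\perp\mathcal R_0$, we have $Qm=0$. Thus $m=Jh$ on $[0,u_0]$, with $h=J^\dagger m$. As $J^\dagger$ is Lipschitz, $h\in\mathcal H^1$ and $h(0)=0$. Extend $h$ to a compactly supported element of $\mathcal H^1$.

\emph{Completion beyond the end of follow-up.} In active cells with $\ell\ne\ell^*$, put
\begin{equation}\label{eq:d}
d_{k\ell}=q_{k\ell}J_{k\ell}-(J_{k\ell}h_\ell)'\quad\text{on }[0,u_\ell].
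\end{equation}
Extend $d_{k\ell}$ to a compactly supported $L^2$ function such that
\[
\int_{u_\ell}^\infty\{d_{k\ell}+(J_{k\ell}h_\ell)'\}=\bar q_{k\ell}\,s_{k\ell}(u_\ell).
\]
Finally put $d_{k\ell^*}=-\sum_{\ell\ne\ell^*}d_{k\ell}$. This is allowed because $(k,\ell^*)$ is active.

On $[0,u_0]$, the right sides of \eqref{eq:d} sum over all $\ell$ to $m_k'-(Jh)_k'=0$. As $u_{\ell^*}=u_0$, \eqref{eq:d} therefore holds for $\ell^*$ too. So $q_{h,d}=q$ on $\{T\le c_0\}$. In cells with $\ell\ne\ell^*$, the two variables have the same mean on $\{T>c_0\}$ by construction. They also do in the cells $(k,\ell^*)$, because both have mean zero given $W$. Hence $\E[q_{h,d}|T\wedge c_0,Z,W,C]=q$. Since $O$ is almost surely a function of these conditioning variables, $\E[q_{h,d}|O]=\E[q|O]=g$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{th:eff}]
Fix $u$ and $\ell$, and approximate $X_\ell(u)$ within $\eta$ in $L^2$ by a finite linear combination of the $\xi_k(v)$. By the isometry, the same combination of the $\mathbb G_n\Psi_k(v)$ is within $\eta$ of $\mathbb G_n\Psi^{\rm e}_\ell(u)$ in $L^2$, for every $n$. The two combinations differ by $o_P(1)$. As $\eta$ is arbitrary, \eqref{eq:main} gives
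\[
\sqrt n\{\wh\varphi(u)-\varphi(u)\}=\varphi'(u)\,\mathbb G_n\Psi^{\rm e}(u)+o_P(1).
\]
Consider a path in $\mathcal M$ with score $g$. By Le Cam's third lemma, and because contiguity preserves asymptotic tightness, $\sqrt n(\wh\varphi-\varphi)\rightsquigarrow\varphi'(X+\E[\Psi^{\rm e}g])$ under $P_{1/\sqrt n}$. By Lemma \ref{lem:der}, $\sqrt n(\varphi^{1/\sqrt n}-\varphi)\to\varphi'\E[\Psi^{\rm e}g]$ uniformly. So $\wh\varphi$ is regular.

We now use the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2). It applies to a Banach-valued parameter that has a continuous linear derivative along a linear space of scores. It states that the limit of a regular estimator is the sum of a centered Gaussian element and an independent term. The Gaussian element has the covariance of the gradient that lies in the closure of the space of scores. By Lemmas \ref{lem:der} and \ref{lem:tan}, this gradient is $\varphi'\Psi^{\rm e}$, which has the covariance of $\varphi'X$.
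\end{pf}

\begin{pf}[Proof of Theorem \ref{th:comp}]
Let $A=(J^\top VJ)^{-1}J^\top V$. Since $AJ=I_L$, we have $A=J^\dagger+AQ$, and so
\[
X_V-X=AQ\xi+J^\dagger\Pi\xi .
\]
The coordinates of the right side lie in $\mathcal R$, and those of $X$ are orthogonal to $\mathcal R$. The processes are jointly Gaussian, so they are independent.

The variances at $u$ are equal if and only if $X_V(u)\perp\mathcal R$, that is,
\begin{equation}\label{eq:orth}
Q(v)\Omega(v,u)A(u)^\top=0\quad\text{for all }v\le u_0.
\end{equation}
The matrix $\Omega(u,u)$ is invertible for $u>0$. Indeed, by \eqref{eq:rep} its $k$th entry is at least $\sum_\ell s_{k\ell}(u)^2\sigma_{k\ell}(\varphi_\ell(u))>0$. Taking $v=u$ in \eqref{eq:orth} and comparing ranks, we see that $A(u)^\top$ and $\Omega(u,u)^{-1}G(u)$ have the same column space. Thus \eqref{eq:orth} implies \eqref{eq:crit}. Conversely, \eqref{eq:crit} implies \eqref{eq:orth} for $V(u)=\Omega(u,u)^{-1}$.

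If $K=L$, then $Q=0$. If $C=c_0$, then $1/(\pi_kp_{k\ell})+\sigma_{k\ell}=1/(\pi_kS_{k\ell})$, which gives \eqref{eq:BB} for any $L$. So $\Omega(v,u)\Omega(u,u)^{-1}$ is a positive multiple of the identity for $v>0$. By continuity, \eqref{eq:crit} then says that $Q(v)G(u)=0$ for all $v\le u_0$. This means that the column space of $G$ is constant.
\end{pf}

\begin{pf}[Proof of Theorem \ref{th:band}]
Let $\xi^\circ_k$ be the sum over $\ell$ of the processes \eqref{eq:rep}, formed with the same $N_{k\ell}$ and $B_{k\ell}$ as $\xi^*$. Then $\xi^\circ$ has the law of $\xi$ and is independent of the data. The coefficients and time changes in \eqref{eq:sim} differ from those in \eqref{eq:rep} by $O_P(n^{-1/2})$. By L\'evy's modulus, $\xi^*=\xi^\circ+O_P(r_n)$ on $[0,\wt u\wedge u_0]$, and $\sup|\xi^*|=O_P(1)$. Lemma \ref{lem:op} with $e_n=0$ gives $X^*=X^\circ+o_P(1)$, where $X^\circ$ is a copy of $X$ independent of the data. This proves the first claim.

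Next, $X$ is not identically zero. Consider the structure $\varphi^\eps(u)=\varphi((1+\eps)u)$, $G^\eps(u)=G((1+\eps)u)$. Under it, $H_\ell(T)$ has subdensity $e^{-x/(1+\eps)}G_{k\ell}(x)/(1+\eps)$, so it defines a path. Lemma \ref{lem:der} gives $\E[\Psi^{\rm e}(u)g]=u\one$ for its score $g$.

The supremum norm of a nonzero continuous centered Gaussian process has a continuous distribution function, which is strictly increasing on $(0,\infty)$ (see Davydov, Lifshits and Smorodina, 1998, Section 11). Hence $\sqrt n\,\wh d$ converges in probability to the $(1-\gamma)$-quantile of $\max_\ell\sup_{u\le\bar U}|X_\ell(u)|$. By Theorem \ref{th:AN}, the event
\[
\max_\ell\sup_{u\le\bar U}|H_\ell(\wh\varphi_\ell(u))-u|\le\wh d
\]
has probability tending to $1-\gamma$. On this event, $H_\ell(\wh\varphi_\ell(u-\wh d\,))\le u\le H_\ell(\wh\varphi_\ell(u+\wh d\,))$ for $u\in[\wh d,\bar U-\wh d\,]$. It remains to apply the increasing map $\varphi_\ell$.
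\end{pf}

\section{Appendix B: Gaussian approximation of the Kaplan--Meier estimator}

Approximations of the following kind are classical. We include a proof because $C$ has atoms and the cells must be treated jointly. Let $\zeta_{k\ell}$ be defined as in \eqref{eq:sim}, with $\pi_k$ and $p_{k\ell}$ in place of their estimates.

\begin{Lemma}\label{lem:KM}
Under (F), $\wh\sigma_{k\ell}-\sigma_{k\ell}=O_P(n^{-1/2})$ uniformly on $[0,c_0]$. On a suitable probability space there are, for each $n$, continuous processes $\xi_{k\ell}$ with the joint law of
\begin{equation}\label{eq:rep}
s_{k\ell}(x)\big\{\zeta_{k\ell}+B_{k\ell}(\sigma_{k\ell}(\varphi_\ell(x)))\big\},\qquad x\in[0,u_\ell],
\end{equation}
such that, uniformly in $x\in[0,u_\ell]$,
\begin{align*}
\sqrt n\{\wh S_{k\ell}(\varphi_\ell(x))-s_{k\ell}(x)\}&=\mathbb G_n\psi_{k\ell}(\varphi_\ell(x))+O_P(n^{-1/2})\\
&=\xi_{k\ell}(x)+O_P(n^{-1/2}\log n).
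\end{align*}
In particular, $\wh S_{k\ell}-S_{k\ell}=O_P(n^{-1/2})$ uniformly on $[0,c_0]$.
\end{Lemma}

\begin{pf}
Fix an active cell and drop its index. The errors $\wh\nu-\nu$ and $\wh y-y$ are $O_P(n^{-1/2})$ uniformly. The functions $1/y$ and $1/y^2$ are monotone and bounded on $[0,c_0]$. The claim on $\wh\sigma$ follows from
\[
\wh\sigma-\sigma=\int(\wh y^{\,-2}-y^{-2})\,d\wh\nu+\int y^{-2}\,d(\wh\nu-\nu)
\]
and integration by parts.

Let $\wh\Lambda=\int d\wh\nu/\wh y$, and let $\bar M=\wh\nu-\int\wh y\,d\Lambda$ be the sample mean of the martingales $M$. With probability tending to one, $\wh y\ge y(c_0)/2$ on $[0,c_0]$. Then
\[
\wh\Lambda-\Lambda=\int\frac{d\bar M}{y}+\int I\{\wh y\ge y(c_0)/2\}\Big(\frac1{\wh y}-\frac1y\Big)d\bar M .
\]
The last term is a martingale. Its variance at $c_0$ is at most a constant times $n^{-1}\int\E(\wh y-y)^2d\Lambda=O(n^{-2})$. By Doob's inequality, it is $O_P(n^{-1})$ uniformly. The uncensored durations have no ties, so the jumps of $\wh\Lambda$ are $O_P(n^{-1})$ uniformly, and $\wh S=\wh p\,e^{-\wh\Lambda}+O_P(n^{-1})$. A Taylor expansion gives the first equality.

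Now encode $O$ as a real variable, by placing $Y$ in one of finitely many disjoint intervals according to $(\delta,Z,W)$. All the $\wh\nu_j(t)$ and $\wh y_j(t)$, including the cell frequencies $\wh y_j(0)$, become empirical measures of at most two intervals. By Koml\'os, Major and Tusn\'ady (1975), a sample with any distribution function $F$ can be constructed together with Brownian bridges $\mathbb B_n$ so that
\[
\sup_t|\sqrt n\{F_n(t)-F(t)\}-\mathbb B_n(F(t))|=O_P(n^{-1/2}\log n).
\]
After integration by parts, $(\mathbb G_n\psi_j)_j$ is the image of $\sqrt n(F_n-F)$ under a fixed linear map that is bounded for the supremum norm. Apply the same map to $\mathbb B_n\circ F$. We obtain continuous centered Gaussian processes with the covariance of $(\psi_j)_j$, at distance $O_P(n^{-1/2}\log n)$ from $(\mathbb G_n\psi_j)_j$.

It remains to identify this covariance. The martingales $\int dM_j/y_j$ have variance functions $\sigma_j$. They are orthogonal to each other and to all functions of $(Z,W)$. The remaining terms of $\psi_{k\ell}/S_{k\ell}$ and $\psi_{k'm}/S_{k'm}$ have covariance $I(k=k')\{I(\ell=m)/p_{k\ell}-1\}/\pi_k$, which is that of $\zeta_{k\ell}$ and $\zeta_{k'm}$. This is the covariance of \eqref{eq:rep}.
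\end{pf}

\end{document}
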